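# A Smoothed Analysis of the Margin Condition for Robustly Learning a Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron can be learned within a constant factor under adversarial label noise if the examples satisfy a margin condition at the target. We ask which targets satisfy this condition. Assuming only bounded $(2+\rho)$-th moments, we show that it holds in all but an exponentially small fraction of directions, provided the long examples have a nondegenerate second moment. This proviso is necessary. Moreover, every target acquires a margin after a random perturbation of length $\tau\gtrsim1/\sqrt{\log d}$. This yields a learner with approximation factor $\exp(O(\tau^{-2}))$ that needs no anti-concentration, symmetry or independence. The exponent $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

Consider fitting a neuron $x\mapsto\sigma(w\cdot x)$ to examples $(x,y)$ from an unknown distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$, under the loss $L(w)=\mathbf E[(\sigma(w\cdot x)-y)^2]$. We take the smoothed view of Spielman and Teng [ST04], but perturb only the vector with which the learner competes.

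**Problem 1.1 (Robustly Learning a Perturbed Neuron).** Fix $\tau\in(0,1]$. An adversary chooses a marginal $\mathcal D_x$ from a given class and a vector $w_0$ with $\|w_0\|\le1$. The target is $w^*=w_0+\tau u$, where $u$ is a uniformly random unit vector. After seeing $w^*$, the adversary chooses the law of $y$ given $x$. A learner with factor $\Lambda$ receives $\tau$, $\epsilon$ and samples from $\mathcal D$. With probability at least $2/3$, it outputs $\hat w$ with $L(\hat w)\le\Lambda L(w^*)+\epsilon$.

The case $w_0=0$ is that of a random direction. When $w^*$ minimizes $L$, this is the usual agnostic guarantee.

For worst-case targets and marginals, constant factors are intractable [MR18, DKMR22]. Positive results typically constrain every low-dimensional projection of $\mathcal D_x$, through Gaussianity, logconcavity or density bounds [DGKKS20, DKTZ22, GV24, DKM26]. Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD23] found that a tail bound and a condition at the single vector $w^*$ are enough. Write
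$$M_\gamma(w)=\mathbf E\big[xx^\top\mathbb 1\{w\cdot x\ge\gamma\|w\|\}\big].$$
Their condition is that $w^*$ has a *$(\gamma,\lambda)$-margin*, meaning $M_\gamma(w^*)\succeq\lambda I$.

They verify it for well-behaved continuous distributions and certain symmetric product distributions, in each case for all $w$ at once. These examples do not exploit the fact that only one vector matters. Yet the condition does depend on the vector: under the uniform distribution on $\{\pm1\}^d$, it fails at $e_1+e_2$ for every $\gamma,\lambda>0$. This leads to our question:

> *For a given distribution, which targets have a margin, and how far must an arbitrary target move to acquire one?*

We show that targets without a margin are exponentially rare and that a small perturbation repairs them. We then determine the approximation factor that such a perturbation makes possible.

### 1.1 Overview of Results

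**Distributional Assumptions.** We use two assumptions, with constants $B\ge1$ and $\rho,\kappa\in(0,1]$.

- **Moments:** $\mathbf E|v\cdot x|^{2+\rho}\le B$ for every unit vector $v$.
- **Spread:** $\Sigma_\kappa:=\mathbf E[xx^\top\mathbb 1\{\|x\|\ge\kappa\sqrt d\}]\succeq\kappa I$.

The first is weaker than the tail bound of [WZDD23], which requires more than four moments. For $\pm1$ features, or features normalized to length $\sqrt d$, the second says only that $\mathbf E[xx^\top]\succeq\kappa I$. The marginal may be discrete, uncentered and asymmetric, with dependent coordinates.

**Theorem 1.2 (Main Structural Result).** *Suppose Moments holds.*

*(a) Suppose Spread holds, fix $\delta\in(0,1)$, and let $d$ be large. All but an $e^{-\Omega(d)}$ fraction of unit vectors $u$ satisfy*
$$M_{\delta\kappa/2}(u)\succeq(\lambda_*-\delta)\,\Sigma_\kappa,\qquad\lambda_*=\frac12-\frac1{\sqrt{2\pi}}\approx0.101 .$$

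*(b) Suppose Spread holds. There is $C=C(B,\rho,\kappa)$ such that, whenever $d\ge e^{C/\tau^2}$ and $\|w_0\|\le1$, the vector $w_0+\tau u$ has a $(1,e^{-C/\tau^2})$-margin except with probability $\exp(-e^{-C/\tau^2}d)$.*

*(c) Conversely, if a fraction $p$ of unit vectors have a $(\gamma,\lambda)$-margin with $\gamma,\lambda\in(0,1]$, then Spread holds with $\kappa=p\gamma\lambda/(2B)$.*

Thus a margin in one percent of directions implies a margin, with other constants, in almost all of them. Appendix A shows that the constant $\lambda_*$, the requirement $\rho>0$, and the orders of the exponents are all sharp.

**Theorem 1.3 (Main Algorithmic Result, Informal).** *Assume Moments and Spread, and let $\tau\ge C/\sqrt{\log d}$. With high probability over $u$, mini-batch SGD on a convex surrogate solves Problem 1.1 with factor $\exp(O(\tau^{-2}))$. For the ReLU and any $\xi>0$, no polynomial-time learner has factor $\exp(\tau^{-2+\xi})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

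The formal statements are Theorems 3.1 and 4.1. For constant $\tau$, the factor is constant and the sample complexity is $O(d\log^2(1/\epsilon))$. The algorithm handles ReLUs, biased ReLUs and sigmoids. For the ReLU, the factor improves to $1+\delta$ when the noise is small and short examples are rare (Theorem 3.4).

### 1.2 Technical Contributions

For a fixed $v$, the quantity $v^\top M_\gamma(u)v$ is easy to analyze. The difficulty is that the worst $v$ depends on $u$. In fact $M_\gamma(u)$ need not concentrate in operator norm. For isotropic data the mean of $M_0(u)$ is $I/2$, while its least eigenvalue can typically be near $\lambda_*$.

**A Two-Dimensional Comparison.** We replace $u$ by a Gaussian vector $g$, and the worst direction by a matrix exponential $V(g)$ that emphasizes the bottom eigenvectors. The second derivative of $V$ is not much larger than $V$ itself. The moment assumption then implies that, for a typical example $x$, the vector $V(g)x$ is nearly *affine* as $g$ moves along $x$. The worst direction therefore behaves no worse than an affine function of one standard normal variable $G$. This explains the constant:
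$$\lambda_*=\min_{a^2+b^2=1}\mathbf E[(a+bG)^2\mathbb 1\{G\ge0\}].$$
The comparison is made separately for each $x$, so it tolerates an arbitrary offset $w_0\cdot x$. We turn it into a tail bound through a differential inequality for a trace exponential, a standard device in matrix concentration [MJCFT14].

**From Margins to Learning.** The surrogate is that of [AHW95], and the passage from a margin to sharpness of the surrogate is the argument of [WZDD23]. We include a short version suited to our assumptions. The lower bound uses the monotone-circuit gadget of [MR18], placed in a few coordinates where the perturbation barely acts.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the root mean square. Let $s(x)=\|x\|/\sqrt d$ and $\hat x=x/\|x\|$, with $\hat 0=0$. Throughout, $g\sim\mathcal N(0,I_d)$ and $G\sim\mathcal N(0,1)$.

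The constants $c,C>0$ may change from line to line. They depend only on $B,\rho,\kappa$ and on the activation or interval under discussion. For $f:\mathbb R\to\mathbb R$, define
$$N[f]=\mathbf E\left[f(G)\begin{pmatrix}1&G\\G&G^2\end{pmatrix}\right].$$
This map is monotone, and $N[1]=I_2$. If $0\le f\le1$ vanishes outside an interval of length $\ell$, then $\|N[f]\|\le\operatorname{tr}N[f]\le\ell/2$.

## 2 Margin of a Perturbed Target

We assume Moments throughout this section. It implies $\mathbf E[xx^\top]\preceq BI$ and $\mathbf E[s^2]\le B$. Hölder's inequality also gives
$$\|\mathbf E[\zeta(x)xx^\top]\|\le B\,(\mathbf E|\zeta|)^{\rho/3}\qquad\text{whenever }|\zeta|\le1.\tag{1}$$

### 2.1 Moments Suffice for a Gaussian Comparison

**Theorem 2.1.** *Let $K\ge1$ and $\delta\in(0,1/2]$. Let $\phi:\mathbb R^d\times\mathbb R\to[0,1]$ be measurable and $K$-Lipschitz in its second argument. Let $\lambda_-(x)\le\lambda_+(x)$ be the eigenvalues of $N[t\mapsto\phi(x,s(x)t)]$. If $d\ge(K/\delta)^C$, then except with probability $\exp(-(\delta/K)^Cd)$ over $u$,*
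$$\mathbf E[\lambda_-(x)xx^\top]-\delta I\ \preceq\ \mathbf E[\phi(x,u\cdot x)xx^\top]\ \preceq\ \mathbf E[\lambda_+(x)xx^\top]+\delta I .$$

We first treat a Gaussian direction, a smooth weight, and examples of comparable lengths.

**Proposition 2.2.** *Let $R,H\ge1$ and $S=\{x:1/R\le s(x)\le R\}$. Let $\psi(x,t)$ vanish for $x\notin S$ and be twice continuously differentiable in $t$, with $|\psi|\le1$ and $|\partial_t\psi|,|\partial_t^2\psi|\le H$. Suppose $N[\psi(x,\cdot)]\succeq0$ for every $x$, and set*
$$M(g)=\mathbf E_x[\psi(x,g\cdot\hat x)xx^\top],\qquad\theta=4B^3H^2R^4d^{-\rho/4}.$$
*If $\theta\le1$, then $\lambda_{\min}(M(g))\ge-\frac12\theta^{1/3}\ln(4ed)$ with probability at least $3/4$.*

*Proof.* We need two claims. The first is where the moment of order above two matters.

**Claim 2.3.** *Let $T_k=\|\mathbf E[\mathbb 1_S\,(\hat x^{\otimes k}\otimes x)(\hat x^{\otimes k}\otimes x)^\top]\|$. Then $T_0\le B$, $T_1\le BR^2$ and $T_2\le BR^3d^{-\rho/2}$.*

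*Proof of Claim 2.3.* The bound on $T_0$ is immediate. In general, $T_k$ is the norm of the integral operator on $L^2(S,\mathcal D_x)$ with symmetric kernel $(x\cdot x')(\hat x\cdot\hat x')^k$. By the Schur test, for any $1\le p\le k+1$,
$$T_k\le\sup_{x\in S}\mathbf E_{x'}\big[\mathbb 1_S(x')\|x\|\|x'\|\,|\hat x\cdot\hat x'|^p\big]\le R^pd^{1-p/2}\sup_{x\in S}\mathbf E_{x'}|\hat x\cdot x'|^p.$$
Take $p=2$ for $k=1$, and $p=2+\rho$ for $k=2$. ∎

For $r\ge0$, let $V=V(g)=e^{-rM(g)}$. We write $\partial_i$ for the derivative in $g_i$.

**Claim 2.4.** *For every $g$, $\ \big(\sum_{i,j}\|\partial_{ij}V\|_F^2\big)^{1/2}\le(r+r^2)B^2H^2R^2\|V\|_F$.*

*Proof of Claim 2.4.* Stacking the matrices $\partial_iM$ vertically gives $\mathbf E[\partial_t\psi\,(\hat x\otimes x)x^\top]$, whose norm is at most $H\sqrt{T_0T_1}$ by Cauchy–Schwarz. The same reasoning applies to second derivatives. Hence
$$L_1:=\Big\|\sum_i(\partial_iM)^2\Big\|\le B^2H^2R^2,\qquad L_2:=\Big\|\sum_{i,j}(\partial_{ij}M)^2\Big\|\le B^2H^2R^3.$$

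Define $\Psi_1(X)=\sum_i\partial_iM\,X\,\partial_iM$ and $\Psi_2(X)=\sum_{i,j}\partial_{ij}M\,X\,\partial_{ij}M$. The map $\Psi_k$ increases the operator norm by a factor of at most $L_k$. It is self-adjoint, so the same holds for the trace norm and, by interpolation, for every Schatten norm.

Duhamel's formula gives
$$\partial_{ij}V=-r\int_0^1V^a\,\partial_{ij}M\,V^{1-a}\,da+r^2\int\big(P_{ij}+P_{ji}\big)\,da_1da_2,$$
where $P_{ij}=V^{a_1}\partial_iM\,V^{a_2}\partial_jM\,V^{a_3}$. The last integral is over nonnegative $a_1,a_2,a_3$ with sum $1$, a region of area $1/2$ in $(a_1,a_2)$. By Hölder's inequality for Schatten norms,
$$\sum_{i,j}\|V^a\partial_{ij}M\,V^{1-a}\|_F^2=\operatorname{tr}\big[V^{2a}\Psi_2(V^{2-2a})\big]\le L_2\operatorname{tr}V^2,$$
$$\sum_{i,j}\|P_{ij}\|_F^2=\operatorname{tr}\big[V^{2a_1}\Psi_1\big(V^{a_2}\Psi_1(V^{2a_3})V^{a_2}\big)\big]\le L_1^2\operatorname{tr}V^2 .$$
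The triangle inequality now bounds the left side of the claim by $(r\sqrt{L_2}+r^2L_1)\|V\|_F$. ∎

Let $Z(r)=\mathbf E_g\operatorname{tr}V^2$. Then $Z(0)=d$ and
$$Z'(r)=-2\,\mathbf E_x\mathbf E_g\big[\psi(x,g\cdot\hat x)\|V(g)x\|^2\big].\tag{2}$$

Fix $x\in S$ and write $g=t\hat x+g^\perp$, where $t$ is standard normal and independent of $g^\perp$. Expand $F=V(g)x$ in Hermite polynomials of $t$, with $g^\perp$ fixed. Let $F_1$ be the part of degree at most one, and let $F_2=F-F_1$.

Each coordinate of $F_1$ is affine in $t$, so $N[\psi(x,\cdot)]\succeq0$ gives $\mathbf E_g[\psi\|F_1\|^2]\ge0$. Since $\|F\|^2-\|F_1\|^2=F_2\cdot(F+F_1)$, it follows that
$$\mathbf E_g[\psi\|F\|^2]\ge-2\|F\|_{L^2}\|F_2\|_{L^2}\ge-2\|F\|_{L^2}\|\partial_t^2F\|_{L^2}.\tag{3}$$
The last step holds because differentiating twice multiplies the squared norm of the degree-$k$ component by $k(k-1)$.

We have $\partial_t^2F=\sum_{i,j}\hat x_i\hat x_j(\partial_{ij}V)x$, which is linear in $\hat x\otimes\hat x\otimes x$. So, for each $g$,
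$$\mathbf E_x[\mathbb 1_S\|\partial_t^2F\|^2]\le T_2\sum_{i,j}\|\partial_{ij}V\|_F^2,\qquad\mathbf E_x[\mathbb 1_S\|F\|^2]\le B\|V\|_F^2.$$
Average (3) over $x$ and apply Cauchy–Schwarz. With (2) and the two claims, this gives
$$Z'(r)\le4\sqrt{BT_2}\,(r+r^2)B^2H^2R^2Z(r)\le\theta(r+r^2)Z(r).$$
At $r=\theta^{-1/3}\ge1$ we obtain $Z(r)\le ed$. Since $e^{-2r\lambda_{\min}(M)}\le\operatorname{tr}V^2$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.1.* The upper bound is the lower bound applied to $1-\phi$, so we prove the lower bound. Let $\eta=(\delta/K)^{C_1}$ for a large constant $C_1$, and take $R=1/\eta$.

Convolve $\phi(x,\cdot)$ with a smooth probability density on $[-1,1]$, rescaled to $[-\eta,\eta]$. Call the result $\tilde\phi$, and call the corresponding lower eigenvalue $\tilde\lambda_-$. Then $|\tilde\phi-\phi|$ and $|\tilde\lambda_--\lambda_-|$ are at most $K\eta$. The function
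$$\psi(x,t)=\mathbb 1_S(x)\big(\tilde\phi(x,s(x)t)-\tilde\lambda_-(x)\big)$$
satisfies the hypotheses of Proposition 2.2 with $H=O(K/\eta^3)$. For $d\ge(K/\delta)^C$ we get $M(g)\succeq-(\delta/2)I$ with probability at least $3/4$.

Put $z=g/\sqrt d$ and $\zeta(x)=\phi(x,z\cdot x)-\lambda_-(x)-\psi(x,g\cdot\hat x)$, so that $|\zeta|\le2$. There are three ranges of $x$.

- On $S$, we have $|\zeta|\le2K\eta$.
- If $s(x)<\eta$, comparison with $\phi(x,0)$ gives $|\zeta|\le K\eta(|g\cdot\hat x|+2)$.
- The event $s(x)>1/\eta$ has probability at most $B\eta^2$.

Therefore $\mathbf E_g\mathbf E_x|\zeta|\le CK\eta$. Let $\mathcal A$ be the set of $z$ for which $M(g)\succeq-(\delta/2)I$ and $\mathbf E_x|\zeta|\le4CK\eta$. It has probability at least $1/2$.

Take $u=z/\|z\|$. Gaussian concentration, applied to $\operatorname{dist}(z,\mathcal A)$ and to $\|z\|$, shows that $u$ lies within $2\eta$ of some $z'\in\mathcal A$ except with probability $3e^{-c\eta^2d}$. In that case $\mathbf E_x|\phi(x,u\cdot x)-\phi(x,z'\cdot x)|\le2\sqrt BK\eta$. By (1),
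$$\big\|\mathbf E[(\phi(x,u\cdot x)-\lambda_-(x))xx^\top]-M(\sqrt d\,z')\big\|\le C(K\eta)^{\rho/3}\le\delta/2 ,$$
which proves the lower bound. ∎

### 2.2 Spread Characterizes the Margin

A perturbed target has a margin not only on a half-line, but on any prescribed interval.

**Corollary 2.5.** *Assume Spread, and fix a bounded interval $J$ of positive length. If $d\ge e^{C/\tau^2}$, then except with probability $\exp(-e^{-C/\tau^2}d)$,*
$$\mathbf E[xx^\top\mathbb 1\{w^*\cdot x\in J\}]\succeq e^{-C/\tau^2}I.$$

*Proof.* Let $f$ be the trapezoid that equals $1$ on the middle third of $J$ and $0$ outside $J$. Set $\phi(x,t)=f(w_0\cdot x+\tau t)$. By (1), there is a constant $A$ such that the event $\mathcal E=\{\kappa\le s(x)\le A,\ |w_0\cdot x|\le A\}$ satisfies $\mathbf E[\mathbb 1_{\mathcal E}xx^\top]\succeq(\kappa/2)I$.

For $x\in\mathcal E$, we have $\phi(x,s(x)t)=1$ on an interval $Q\subseteq[-C/\tau,C/\tau]$ of length at least $c$. Let $m$ be its midpoint. If $a^2+b^2=1$, then $1\le2(a+bm)^2+(2m^2+1)b^2$, and so
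$$\int_Q(a+bt)^2dt=|Q|(a+bm)^2+\frac{|Q|^3b^2}{12}\ge c\tau^2.$$
The Gaussian density is at least $e^{-C/\tau^2}$ on $Q$. Hence $\lambda_-\ge e^{-C_2/\tau^2}$ on $\mathcal E$ for a constant $C_2$, and $\lambda_-\ge0$ elsewhere. Apply Theorem 2.1 with $\delta=\kappa e^{-C_2/\tau^2}/4$. ∎

*Proof of Theorem 1.2.* For (a), put $\gamma=\delta\kappa/2$ and let $\phi(x,\cdot)$ rise linearly from $0$ at $\gamma$ to $1$ at $2\gamma$. If $s(x)\ge\kappa$, then $\phi(x,s(x)t)$ differs from $\mathbb 1\{t\ge0\}$ only on an interval of length $\delta$. The least eigenvalue of $N[\mathbb 1\{t\ge0\}]$ is $\lambda_*$, so $\lambda_-(x)\ge\lambda_*-\delta/2$. Apply Theorem 2.1 with error $\delta\kappa/2$, and use $\kappa I\preceq\Sigma_\kappa$.

Part (b) is Corollary 2.5 with $J=[2,3]$, because $\|w^*\|\le2$.

For (c), Chebyshev's inequality gives $\Pr_u[u\cdot x\ge\gamma]\le s(x)^2/\gamma^2$. So every unit $v$ satisfies
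$$p\lambda\le\mathbf E_u[v^\top M_\gamma(u)v]\le v^\top\Sigma_\kappa v+B\kappa^2/\gamma^2.$$
For $\kappa=p\gamma\lambda/(2B)$, this gives $v^\top\Sigma_\kappa v\ge p\lambda/2\ge\kappa$. ∎

## 3 Efficient Approximation for Perturbed Targets

We now assume Moments and Spread, and take $\epsilon\le1/2$. Write $e=y-\sigma(w^*\cdot x)$ for the noise and $\mathsf e=\|e\|_{L^2}=\sqrt{L(w^*)}$ for its size, which we may assume is finite. For an iterate $w$, write $v=w-w^*$.

### 3.1 Minimizing the Surrogate Loss

The convex surrogate $\mathbf E\int_0^{w\cdot x}(\sigma(t)-y)\,dt$ has gradient $\mathbf E[(\sigma(w\cdot x)-y)x]$. The algorithm estimates this gradient after discarding very long examples.

> **Algorithm 1.** *Input:* iterations $T$, batch size $n$, step size $h$, radius $R$. Start at $w=0$ and repeat $T$ times:
> 1. Let $\widehat\nabla$ be the average of $(\sigma(w\cdot x)-y)\,x\,\mathbb 1\{s(x)\le R\}$ over $n$ fresh samples.
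> 2. Replace $w$ by the projection of $w-h\widehat\nabla$ onto the ball of radius $2$.

**Theorem 3.1 (Main Algorithmic Result).** *Let $\sigma$ be non-decreasing and $\alpha$-Lipschitz, with $\sigma'\ge\beta>0$ on some bounded interval $J$ of positive length. Let $d\ge e^{C/\tau^2}$. Except with probability $\exp(-e^{-C/\tau^2}d)$ over $u$, the following holds for every choice of labels. Algorithm 1 uses $e^{C/\tau^2}d\log^2(1/\epsilon)$ samples and $O(d)$ operations per sample. With probability at least $9/10$, it outputs $\hat w$ with*
$$\|\hat w-w^*\|\le e^{C/\tau^2}\mathsf e+\epsilon\qquad\text{and}\qquad L(\hat w)\le e^{C/\tau^2}L(w^*)+\epsilon.$$

The proof uses two lemmas. Let $J'$ be the middle third of $J$.

**Lemma 3.2 (Sharpness).** *Suppose $\mathbf E[xx^\top\mathbb 1\{w^*\cdot x\in J'\}]\succeq\lambda I$ with $\lambda\le1$. Let $\bar\nabla(w)=\mathbf E[(\sigma(w\cdot x)-\sigma(w^*\cdot x))x]$. Then $\bar\nabla(w)\cdot v\ge\mu\|v\|^2$ for all $\|w\|\le2$, where $\mu=c\lambda^{1+1/\rho}$.*

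*Proof.* The integrand of $\bar\nabla(w)\cdot v$ is nonnegative. When $w^*\cdot x\in J'$, it is at least $\beta|v\cdot x|\min\{|v\cdot x|,|J'|\}$. Let $A=(2B/\lambda)^{1/\rho}$. The event $|v\cdot x|>A\|v\|$ contributes at most $\lambda\|v\|^2/2$ to $\mathbf E(v\cdot x)^2$, and outside it $|v\cdot x|\le4A$. Thus
$$\bar\nabla(w)\cdot v\ge\beta\min\{1,|J'|/(4A)\}\cdot\lambda\|v\|^2/2.\qquad∎$$

**Lemma 3.3 (Estimation).** *Let $\nu,p\in(0,1/2]$ and let $\zeta(x,y)$ be square integrable. For $R=\nu^{-C}$ and $n\ge4R^2d/(p\nu^2)$, the average of $\zeta x\mathbb 1\{s(x)\le R\}$ over $n$ samples is within $\nu\|\zeta\|_{L^2}$ of $\mathbf E[\zeta x]$ with probability at least $1-p$.*

*Proof.* By Cauchy–Schwarz and (1), the bias is at most $\|\zeta\|_{L^2}\,(B(B/R^2)^{\rho/3})^{1/2}\le\nu\|\zeta\|_{L^2}/2$. The total variance is at most $R^2d\|\zeta\|_{L^2}^2/n$. Apply Chebyshev's inequality. ∎

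*Proof of Theorem 3.1.* Corollary 2.5 supplies the hypothesis of Lemma 3.2 with $\lambda=e^{-C/\tau^2}$. This event does not involve the labels. Take $h=\mu/(\alpha B)^2$, and apply Lemma 3.3 with $\nu=\mu/(4\alpha B)$ and $p=1/(10T)$. With probability at least $9/10$, every step has
$$\|\widehat\nabla-\bar\nabla(w)\|\le\sqrt B\,\mathsf e+\nu(\mathsf e+\alpha\sqrt B\|v\|)\le2\sqrt B\,\mathsf e+\mu\|v\|/4 .$$

Sharpness and $\|\bar\nabla(w)\|\le\alpha B\|v\|$ give $\|v-h\bar\nabla(w)\|^2\le(1-h\mu)\|v\|^2$. Projection does not increase the distance to $w^*$, so
$$\|v_{t+1}\|\le(1-h\mu/4)\|v_t\|+2h\sqrt B\,\mathsf e.$$
Hence $\|v_T\|\le2e^{-Th\mu/4}+8\sqrt B\,\mathsf e/\mu$. Choose $T=\lceil C\mu^{-2}\log(1/\epsilon)\rceil$ and use $L(w)\le2\mathsf e^2+2\alpha^2B\|v\|^2$. ∎

### 3.2 Near-Optimal Error for Small Noise

The upper bound in Theorem 2.1 shows that examples near the kink of a perturbed ReLU carry little variance in any direction. Close to the target, the problem is therefore almost linear regression.

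**Theorem 3.4.** *Let $\sigma$ be the ReLU, let $\delta\in(0,1/2]$, and put $q=\delta^Ce^{-C/\tau^2}$. Suppose $d\ge1/q$ and $\Pr[s(x)<\kappa]\le q$. There is an algorithm using $d\log^2(1/\epsilon)/q$ samples with the following guarantee, except with probability $e^{-qd}$ over $u$. For all labels with $L(w^*)\le q$, it achieves $L(\hat w)\le(1+\delta)L(w^*)+\epsilon$ with probability at least $2/3$.*

*Proof.* Let $\lambda$ be the margin from Theorem 1.2(b). Set $\nu=c\delta^2\lambda^3$ for a small $c$, and let $\gamma=\nu\tau\kappa$ and $\eta=\gamma\nu^{2/\rho}$.

Let $\phi(x,t)$ be $2-|w_0\cdot x+\tau t|/\gamma$, clipped to $[0,1]$. When $s(x)\ge\kappa$ we have $\lambda_+(x)\le2\nu$. So Theorem 2.1 and (1) give, with the stated probability,
$$\mathbf E[xx^\top\mathbb 1\{|w^*\cdot x|\le\gamma\}]\preceq C\nu I.$$
Let $\mathcal E_w=\{(w\cdot x)(w^*\cdot x)\le0\}$. On this event either $|w^*\cdot x|\le\gamma$ or $|v\cdot x|>\gamma$. By Chebyshev's inequality and (1),
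$$\mathbf E[\mathbb 1_{\mathcal E_w}xx^\top]\preceq C\nu I\qquad\text{whenever }\|v\|\le\eta.\tag{4}$$

The constant in $q$ is chosen so that $\mathsf e\le\eta\sqrt\lambda/8$ and Theorem 3.1 provides $\tilde w$ within $\eta/2$ of $w^*$. Let $\chi=\mathbb 1\{\tilde w\cdot x>0\}$. Starting at $\tilde w$, repeatedly subtract from $w$ an estimate of $B^{-1}\mathbf E[\chi(\sigma(w\cdot x)-y)x]$, using Lemma 3.3 with accuracy $\nu$ and total failure probability $1/10$.

By (4), the matrix $A=\mathbf E[\chi xx^\top]$ satisfies $(\lambda/2)I\preceq A\preceq BI$. Let $v^\circ=A^{-1}\mathbf E[\chi ex]$. The function $\chi\,v^\circ\cdot x$ is an orthogonal projection of $e$ in $L^2$. Hence $\|\chi\,v^\circ\cdot x-e\|_{L^2}\le\mathsf e$ and $\|v^\circ\|\le\sqrt{2/\lambda}\,\mathsf e$. Define $\Delta$ by
$$\sigma(w\cdot x)-y=(\chi\,v^\circ\cdot x-e)+\chi\,(v-v^\circ)\cdot x+\Delta.\tag{5}$$
Then $|\Delta|\le|v\cdot x|$, and $\Delta$ vanishes outside $\mathcal E_w\cup\mathcal E_{\tilde w}$. So $\|\Delta\|_{L^2}\le C\sqrt\nu\|v\|$ while $\|v\|\le\eta$.

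By (5), the expectation being estimated is $B^{-1}(A(v-v^\circ)+\mathbf E[\chi\Delta x])$. Thus $D_t=\|v_t-v^\circ\|$ obeys
$$D_{t+1}\le\Big(1-\frac\lambda{2B}\Big)D_t+C\sqrt\nu(\|v_t\|+\mathsf e)\le\Big(1-\frac\lambda{4B}\Big)D_t+C\sqrt{\nu/\lambda}\,\mathsf e .$$
By induction, $D_t\le e^{-\lambda t/(4B)}D_0+C\sqrt\nu\lambda^{-3/2}\mathsf e$ and $\|v_t\|\le\|v_0\|+2\|v^\circ\|+\mathsf e\le\eta$. Now (5) yields
$$\sqrt{L(w_t)}\le(1+\delta/4)\,\mathsf e+Ce^{-\lambda t/(4B)}.$$
Stop after $O(\lambda^{-1}\log(1/\epsilon))$ steps. ∎

## 4 Optimality of the Approximation Factor

**Theorem 4.1.** *Fix $\xi\in(0,1)$ and $C_0>0$. Consider Problem 1.1 for the ReLU, under Moments and Spread with $B=4$, $\rho=1$ and $\kappa=1/2$. Suppose a learner runs in time $\operatorname{poly}(d,1/\epsilon)$. Suppose also that, for all small $\tau$ and all $d\ge e^{C_0/\tau^2}$, it has factor $\Lambda=\exp(\tau^{-2+\xi})$ for at least half of the vectors $u$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

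*Proof.* Take a monotone formula $\bigwedge_j\bigvee_{T\in\mathcal T_j}\bigwedge_{i\in T}X_i$ of size $\Theta(n)$. Let $k\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra [DS04] proved that, for every fixed $\xi'>0$, approximating $k$ within $2^{(\log n)^{1-\xi'}}$ is NP-hard.

**The gadget.** Let $\theta=n^{-3}$. Introduce real unknowns $z_0$, $z_i$ for each variable, and $z_T$ for each term. A *test* is a pair $(a,b)$ from the following table.

| $a\cdot z$ | $b$ | Range |
|---|---|---|
| $z_0$ | $1$ | once |
| $z_0-\sum_{T\in\mathcal T_j}z_T$ | $0$ | each $j$ |
| $z_T-z_i$ | $0$ | each $T$ and $i\in T$ |
| $\theta z_0-z_i$ | $\theta$ | each variable $i$ |

We take $n$ large, and at least the number of unknowns and the number $m$ of tests. Let $\operatorname{cost}(z)=\sum(\sigma(a\cdot z)-b)^2$. An optimal assignment, together with its term values and $z_0=1$, gives a Boolean vector $z^*$ of cost $k\theta^2$.

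Conversely, suppose $\operatorname{cost}(z)\le n\theta^2$. Every residual is then at most $n^{-5/2}$ in absolute value, so $z_0\in[1/2,2]$. Each $\mathcal T_j$ contains a term with $z_T\ge1/(4n)$, and each variable of that term has $z_i\ge1/(8n)>\theta z_0$. So the variables with $z_i\ge\theta z_0$ satisfy the formula. Each contributes $\theta^2$ to the cost, so there are at most $\operatorname{cost}(z)/\theta^2$ of them.

**The distribution.** Set $\tau=1/\lceil\sqrt{1000\ln n}\rceil$ and $d=\max\{n^{12},\lceil e^{C_0/\tau^2}\rceil\}=\operatorname{poly}(n)$. Place the unknowns in coordinates other than the first.

- With probability $1-n^{-2}$, output $x=(-1,x')$ and $y=0$, where $x'$ is uniform on $\{\pm1\}^{d-1}$.
- Otherwise, output $x=a$ and $y=b/(4n)$ for a uniformly random test.

The first component gives Spread and has third moments at most $3$. Since $\|a\|\le\sqrt n$, the second adds at most $1$ to any third moment.

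Let $\omega=\theta^2/(16n^4m)\ge n^{-11}/16$. For any $w$, let $z(w)$ consist of the gadget coordinates of $4nw$. The tests contribute exactly $\omega\operatorname{cost}(z(w))/\theta^2$ to $L(w)$.

**The target.** Let $w_0=e_1/2+z^*/(4n)$, so $\|w_0\|\le1$. An example from the first component has $w_0\cdot x\le-1/4$. It also has $\|x\|=\sqrt d$, so $\mathbf E_u(u\cdot x)^4\le3$ and $\Pr_u[u\cdot x\ge t]\le e^{-t^2/2}$. By Cauchy–Schwarz, its expected loss at $w^*$ is at most $2e^{-1/(64\tau^2)}\le2n^{-15}$.

The tests contribute at most $2k\omega+2/(nd)$ in expectation. Thus $\mathbf E_uL(w^*)\le3k\omega$, and $L(w^*)\le12k\omega$ for at least three quarters of the vectors $u$. The learner's guarantee applies to at least one of these.

The distribution depends on neither $u$ nor $z^*$, so we can sample from it. Run the learner with $\epsilon=\omega$. With probability at least $2/3$, it returns $\hat w$ with $\operatorname{cost}(z(\hat w))\le13\Lambda k\theta^2$. Decode an assignment as above, and set all variables to true if the cost exceeds $n\theta^2$. Either way, at most $13\Lambda k$ variables are true. Since $13\Lambda=\exp(O((\log n)^{1-\xi/2}))$, this solves an NP-hard problem in randomized polynomial time. ∎

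## 5 Conclusion

Once projections have slightly more than two bounded moments, the margin condition at a typical target reduces to a second-moment condition on the long examples. Any target acquires a margin under a small perturbation, and the convex surrogate then attains the best polynomial-time factor, $\exp(\tau^{-2\pm o(1)})$. Our lower bound concerns proper learners whose running time is polynomial uniformly in $\tau$. It leaves open what improper learners, or learners running in time $d^{f(\tau)}$, can achieve.

## References

- [ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- [AHW95] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
- [BPZ23] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804.
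- [CKKMS24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
- [DF84] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- [DGKKS20] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. *COLT*, 2020.
- [DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. *AISTATS*, 2022.
- [DKTZ22] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. *COLT*, 2022.
- [DS04] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.*, 2004.
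- [GV24] A. Guo, A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349.
- [HL93] P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.
- [KL16] F. Krahmer, Y.-K. Liu. Phase retrieval without small-ball probability assumptions. arXiv:1604.07281.
- [Lee13] H. Leeb. On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.*, 2013.
- [MJCFT14] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.
- [MR18] P. Manurangsi, D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207.
- [SL14] L. Steinberger, H. Leeb. On conditional moments of high-dimensional random vectors given lower-dimensional projections. arXiv:1405.2183.
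- [ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- [WZDD23] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. arXiv:2306.07892.

## Appendix A: Remarks about Tightness

**The constant and the exceptional set.** Let $x=(1,x')$ with $x'$ standard Gaussian, so that $\|\Sigma_{1/2}-I\|\to0$. For $u=(u_1,u')$, take $v=(1,-u'/\|u'\|)/\sqrt2$. Then
$$v^\top M_0(u)v=\tfrac12\mathbf E\big[(1-G)^2\mathbb 1\{G\ge-u_1/\|u'\|\}\big],$$
which tends to $\lambda_*$ in probability. Also, for each fixed $\lambda>0$, we have $e_1^\top M_0(u)e_1<\lambda$ on a cap of constant angular radius about $-e_1$. That cap has measure $e^{-O(d)}$.

**The size of the perturbation.** Let $x=(-1,x')$, where $x'$ has 4-wise independent uniform signs and support of size $O(d^2)$ [ABI86]. Both assumptions hold. For $w_0=e_1$, each example has $w^*\cdot x\ge0$ with probability at most $e^{-1/(2\tau^2)}$ over $u$. So $\mathbf E_u\lambda_{\min}(M_0(w^*))\le e^{-1/(2\tau^2)}$. If $\tau\le1/\sqrt{6\ln d}$, a union bound gives $M_0(w^*)=0$ with probability $1-O(1/d)$.

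**Two moments are not enough.** The uniform distribution on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$ has $\mathbf E[xx^\top]=I$ and satisfies Spread with $\kappa=1$. But $M_0(u)$ is singular as soon as $u$ has a negative coordinate.

## Appendix B: Additional Comparison to Prior Work

**Comparison with [WZDD23].** That work assumes a margin at a loss minimizer and derives a learner. We derive the margin itself, under a weaker tail assumption. By Theorem 1.2(c), our assumptions include every distribution for which their conditions hold in all directions. Our guarantee is relative to the perturbed target, and Theorem 4.1 shows that it must deteriorate as the perturbation shrinks.

**Comparison with results on typical projections.** Diaconis and Freedman [DF84] studied when most projections of high-dimensional data are nearly Gaussian. Hall and Li [HL93] showed that conditional means given such a projection are nearly linear. The closest results to Theorem 2.1 are those of Leeb [Lee13] and Steinberger and Leeb [SL14], who show that conditional covariances are nearly constant in operator norm. They assume a density, higher moments, and nearly Gaussian mixed moments of the Gram matrix of several samples.

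Their conclusion is false in our generality. Take an equal mixture of isotropic Gaussians supported on two complementary coordinate subspaces of dimension $d/2$. If $v$ is obtained from $u$ by negating one block, then $v\cdot x=\pm u\cdot x$, so its conditional variance is far from constant. Theorem 2.1 gives bounds that survive in such cases and under arbitrary offsets.

**Other related work.** Bruna, Pillaud-Vivien and Zweig [BPZ23] learn noiseless single-index models under spherically symmetric or approximately Gaussian marginals. Krahmer and Liu [KL16] remove small-ball assumptions from phase retrieval with independent coordinates by restricting the signal. The smoothed model of [CKKMS24] perturbs the inputs of the benchmark hypothesis. Ours leaves all inputs unchanged and uses one perturbation, of the target.
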